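# A Short Proof of the Polak–Messerli Second Order Condition of Optimality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\hat x$ minimize a $C^2$ function $f$ over a set $\Omega\subset E^n$, subject to a $C^1$ constraint $r(x)=0$, and suppose that $\nabla f(\hat x)=0$. Polak and Messerli proved a necessary condition relating the Hessian of $f$ and the Jacobian of $r$ on any conical approximation to $\Omega$ at $\hat x$.

This paper gives a short proof of their theorem, with the same hypotheses and conclusion. The original proof prepares a whole simplex of cost-reducing perturbations and then finds a feasible one. That preparation can be omitted. An explicit map of the cube $[-1,1]^m$ tends uniformly to zero, so its fixed points tend to zero as well, and the Hessian has to be negative in just one direction. As in the original, the only theorem quoted beyond calculus is Brouwer's.

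## Introduction

Canon, Cullum and Polak [1] derived first-order conditions for nonlinear programming and discrete optimal control from the study of a single problem.

**1. Basic Problem:** Given a set $\Omega\subset E^n$ and continuously differentiable functions $f:E^n\to E^1$ and $r:E^n\to E^m$, call $x$ *feasible* if $x\in\Omega$ and $r(x)=0$. Find a feasible point $\hat x$ at which $f$ is least.

The set $\Omega$ enters their conditions through the following notion.

**2. Definition:** A convex cone $C\subset E^n$ is a *conical approximation* to $\Omega$ at $\hat x$ if, whenever $u_0,\dots,u_k\in C$ are linearly independent, there are a number $\varepsilon>0$ and a continuous map
$$\zeta:\operatorname{co}\{0,u_0,\dots,u_k\}\to\Omega-\hat x$$
with $\zeta(x)=\varepsilon x+o(\|x\|)$ as $x\to0$. Here co denotes the convex hull.

The multiplier rule of [1] gives no information when $\nabla f(\hat x)=0$. For that case Polak and Messerli [2] obtained the second-order condition stated below as Theorem (5). They proved it by applying the following theorem, on a simplex, to the identity minus a rescaled constraint function.

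**3. Brouwer's Theorem [3]:** Every continuous map of a nonempty compact convex subset of $E^m$ into itself has a fixed point.

A related first-order theory, based on Sussmann's work, is presented by Motta and Rampazzo [4]. It passes from Theorem (3) to a covering lemma, then to a directional open mapping theorem, and then to a set separation theorem. None of these intermediate results is needed here, nor is the rule of [1].

The individual devices used below have earlier sources. The form of the fixed point map, and the idea of tilting vectors toward a direction of descent, come from [2]. The frame $e_0,\dots,e_m$, with preimages shifted along a kernel vector, appears in [4, proof of Theorem 4.4]. The production of feasible points tangent to a kernel direction goes back to Lyusternik (see [5, Theorem 1.4]), and Halkin [6] obtained an implicit function theorem of this kind from Theorem (3). The contribution of this paper is to combine these devices so that most of the construction in [2] becomes unnecessary. Comparisons are with [2]; I have not consulted its authors' later article [7].

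## II. The Second-Order Condition

Let $f$ be twice continuously differentiable, and put

**4.** $$A=\frac{\partial r}{\partial x}(\hat x),\qquad Q(x)=x^T\frac{\partial^2 f}{\partial x^2}(\hat x)\,x .$$

The main result of [2], numbered (7) there, is the following.

**5. Theorem:** Let $\hat x$ solve the Basic Problem (1), let $\nabla f(\hat x)=0$, and let $C$ be a conical approximation to $\Omega$ at $\hat x$. Then no point of the ray $R$ is interior to the set $L$, where $R,L\subset E^1\times E^m$ are given by

**6.** $$R=\{(-\beta,0)\mid\beta\ge0\},\qquad L=\{(Q(x),Ax)\mid x\in C\}.$$

Its multiplier form, numbered (13) in [2], follows by scaling.

**7. Theorem:** Under the hypotheses of Theorem (5), some nonzero $\lambda\in E^{m+1}$ with $\lambda^0\le0$ satisfies

**8.** $$\lambda^0Q(x)+\sum_{i=1}^m\lambda^i\langle\nabla r^i(\hat x),x\rangle^2\le0\qquad\text{for all }x\in C.$$

If $R$ is not contained in the boundary of $L$, one can take $\lambda^0=-1$.

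Both proofs are in the Appendix. The proof of Theorem (5) dispenses with four steps of the proof in [2]:

(i) finding a ball on which $Q$ is uniformly negative;

(ii) moving $m+1$ vectors into that ball, each with its own weight, while their images continue to form a simplex around the origin;

(iii) shrinking these vectors until the cost decreases on the entire $\zeta$-image of their convex hull, at every smaller scale;

(iv) inverting a matrix of edge vectors to return from $E^m$ to that convex hull.

Steps (i)–(iii) ensure that the fixed point lowers the cost wherever in the simplex it falls. But a fixed point of a uniformly small map is itself small. It therefore suffices to have $Q(w)<0$ for the single vector $w$ corresponding to the origin, and this is arranged by changing one vector. Step (iv) disappears because the parameters are the values of the linearized constraint themselves.

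**9. Remark:** The proof uses only that $r$ is continuous, that $r$ is differentiable at $\hat x$, and that
$$f(\hat x+x)=f(\hat x)+\tfrac12Q(x)+o(\|x\|^k)$$
for some continuous $Q$ which is positively homogeneous of degree $k>0$. One simply replaces the exponent $2$ by $k$. Taking $k=1$, with $\nabla f(\hat x)$ now arbitrary, gives the geometric form of the first-order rule of [1].

**10. Remark:** The classical Lagrange rule has elementary proofs without fixed points (see, for example, [8]). Any such proof of Theorem (5) would also be a proof of Brouwer's theorem, as shown at the end of the Appendix. The reason is that Definition (2) requires only continuity of $\zeta$ away from the origin.

## III. Conclusions

The second-order condition of [2] follows, under its original hypotheses, from one choice of $m+1$ vectors, one fixed point argument on a cube, and Taylor's formula in one direction. The simplification comes from using the location of the fixed points as well as their existence.

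## Appendix: Proof of Theorems (5) and (7) and of Remark (10)

**Theorem (5):** Translate so that $\hat x=0$ and $f(0)=0$. Let $e_1,\dots,e_m$ be the standard basis of $E^m$, and let $e_0=-(e_1+\dots+e_m)$.

Suppose that $(-\beta,0)\in R$ is interior to $L$. For small $\delta>0$, the points $(-\beta-\delta,0)$ and $(-\beta,\delta e_i)$ lie in $L$. Since $C$ is a cone, it contains vectors $v,u_0,\dots,u_m$ with
$$Q(v)<0,\qquad Av=0,\qquad Au_i=e_i\quad(i=0,\dots,m).$$
Put $w=u_0+\dots+u_m$, so that $Aw=0$. Since $Q(w+sv)/s^2\to Q(v)$ as $s\to\infty$, we may add a large positive multiple of $v$ to $u_0$ and assume that $Q(w)<0$. The $u_i$ are then linearly independent: applying $A$ to a relation $\sum c_iu_i=0$ shows that all the $c_i$ are equal, and $w\ne0$. Let $\varepsilon$ and $\zeta$ be given for these vectors by Definition (2).

For $y$ in the cube $K=[-1,1]^m$ and $0<t\le\varepsilon/(2m+1)$, set
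$$p(y)=w+\sum_{i=1}^m y^iu_i,\qquad x_t(y)=\zeta\big(t\,p(y)/\varepsilon\big)\in\Omega .$$
This is defined because $p(y)$ is a combination of $u_0,\dots,u_m$ with nonnegative coefficients whose sum is at most $2m+1$. Since $p$ is bounded on $K$ and $Ap(y)=y$, we have, uniformly on $K$ as $t\to0$,

**11.** $$x_t(y)=t\,p(y)+o(t),\qquad r(x_t(y))=t\,y+o(t).$$

Thus the continuous maps $G_t(y)=y-r(x_t(y))/t$ tend to zero uniformly on $K$. For small $t$ they send $K$ into itself, and by Theorem (3) they have fixed points $y_t$.

The equation $y_t=G_t(y_t)$ says that $x_t(y_t)$ is feasible. It also shows that $y_t\to0$, so $x_t(y_t)=tw+o(t)$ by (11). Since $\nabla f(0)=0$, Taylor's formula gives
$$f(x_t(y_t))=\tfrac12t^2Q(w)+o(t^2)<0$$
for small $t$, contrary to the optimality of $\hat x$. ∎

**Theorem (7):** The vector $\lambda=(0,-1,\dots,-1)$ always satisfies (8). Suppose now that $R$ is not contained in the boundary of $L$.

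The homeomorphisms $(y^0,y)\mapsto(s^2y^0,sy)$, $s>0$, preserve $L$ and hence its boundary. If that closed set contained $(-1,0)$, it would contain all of $R$. So $(-1,0)$ is not a boundary point of $L$, and by Theorem (5) it is not an interior point. It therefore has distance $d>0$ from $L$.

Hence $\|Ax\|\ge d$ whenever $x\in C$ and $Q(x)=-1$. By scaling,
$$-Q(x)-d^{-2}\|Ax\|^2\le0$$
for all $x\in C$ with $Q(x)<0$, and this inequality is obvious when $Q(x)\ge0$. Take $\lambda=(-1,-d^{-2},\dots,-d^{-2})$. ∎

**Remark (10):** This argument is not used above. We deduce from Theorem (5) that every continuous $g:K\to K$ has a fixed point, which is Brouwer's theorem for the cube.

Suppose $g$ has none. Composing with the nearest-point projection onto $K$ extends $g$ to a bounded continuous map of $E^m$, still without fixed points. On $E^1\times E^m$ take
$$f(s,y)=-s^2,\qquad r(s,y)=y,\qquad\Omega=\{(s,y)\mid y\neq0\}\cup\{(0,0)\}.$$
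The origin is the only feasible point, so it is optimal, and $\nabla f$ vanishes there. Define
$$\zeta(s,y)=\big(s,\;y-s^2g(y/s^2)\big)\quad(s\ne0),\qquad\zeta(0,y)=(0,y).$$
This map is continuous, takes its values in $\Omega$, and differs from the identity by $O(s^2)$. Thus $C=E^{m+1}$ is a conical approximation to $\Omega$ at the origin. But then $L$ is the half-space $y^0\le0$, whose interior contains $(-1,0)$, contradicting Theorem (5). ∎
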